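# A SHORT PROOF OF THE CROSS–BARRON BOUND FOR EFFICIENT UNIVERSAL PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

Cross and Barron (2003) gave a closed-form portfolio that, traded $n$ times per period for $T$ periods, trails the best continuously traded strategy in a $d$-parameter linear class by a factor of at most $CT^{d/2}\exp\{\alpha T/n^{1/2-\varepsilon}\}$. The bound holds for large $n$ under regularity and nondegeneracy conditions on prices and side information. We give a short, self-contained proof that involves no integration. Up to cubic errors, the log returns of the portfolio are the increments of one explicit quantity, so they telescope. The argument uses weaker conditions than the original. For horizons beyond the initial periods in which those conditions allow degeneracy, it also shows that the logarithm of the factor equals $\frac d2\log T+O\big(1+T(1+\log n)/\sqrt n\big)$.

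KEY WORDS: universal portfolios, side information, follow the regularized leader

## 1. INTRODUCTION

Suppose two investors trade $m$ stocks and cash. Each sets the stock proportions by a rule $A(s)\theta$, where $s$ is the current side information and $\theta\in\mathbf R^d$ is a parameter. The first investor is told all prices up to time $T$, picks the best $\theta$, trades continuously, and ends with wealth $W_T^*$. The second must learn $\theta$ from the past and may trade only $n$ times per period. How far behind need the second investor fall?

Cover (1991) studied such questions for constant rebalanced portfolios, Jamshidian (1992) treated continuous time, and Cover and Ordentlich (1996) allowed finitely many states of side information. For the rules above, Cross and Barron (2003) constructed an easily computed portfolio from a Gaussian prior on $\theta$. Their main result, Theorem 5.1, states that under certain path conditions its wealth $\widehat W_T^{(n)}$ satisfies

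$$
\frac{W_T^*}{\widehat W_T^{(n)}}\le C\,T^{d/2}\exp\{\alpha T/n^{1/2-\varepsilon}\} \tag{1.1}
$$

for each $\varepsilon>0$, suitable constants $C$ and $\alpha$, and all large $n$.

Their proof, the only one we know of, regards the portfolio as a Gaussian average. That average includes strategies leveraged enough to go bankrupt in one step. The proof therefore truncates to growing balls, estimates the Gaussian tails, compares truncated and untruncated means, and tracks Taylor remainders as the leverage grows. It then passes to a continuously traded universal portfolio, which needs its own limiting construction and its own universality theorem.

Our aim is to prove (1.1), for the same portfolio, without any of these steps. The mean of a Gaussian is also its mode, so the portfolio uses the maximizer of a concave quadratic $Q_k$. If $-M_k$ is the Hessian of $Q_k$, we show that the log return in step $k$ is the increment of

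$$
\max_\theta Q_k(\theta)-\tfrac12\log\det M_k, \tag{1.2}
$$

with an error cubic in the price move. At time $T$ the first term approximates $\log W_T^*$, and the second supplies $\frac d2\log T$. Only bounded values of $\theta$ enter the comparison.

The tools are classical. Completing a square and telescoping a log determinant is the standard analysis of sequential least squares; see Lai and Wei (1982), Azoury and Warmuth (2001), and Vovk (2001). Hazan, Agarwal, and Kale (2007) and Hazan and Kale (2009) select portfolios by following the leader on quadratic approximations. The closest general result is Theorem 5 of van der Hoeven, van Erven, and Kotłowski (2018), which bounds the regret of Gaussian posterior means on quadratic losses by a prior term plus a sum of squared gradient norms. The Taylor expansion and the boundedness of the maximizers that we use already appear in Cross and Barron (2003), and both are proved again below.

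What we add is the observation that, for the Cross–Barron portfolio, the gradient of each new quadratic term agrees with the vector that updates $M_k$, up to a second-order error. This is why (1.2) tracks log wealth from both sides, with exactly the coefficient $\frac12$. Later work on continuous side information (Bhatt, Ryu, and Kim 2023) and on efficient algorithms for arbitrary returns (Jézéquel, Ostrovskii, and Gaillard 2022; Jouanne, Santoni, and Scullin 2026) concerns other portfolios and long-only targets in discrete time.

## 2. PRELIMINARIES

Initial wealth is $1$, and horizons $T$ are positive integers. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{diag}K$ is the vector of diagonal entries of $K$.

If we hold proportions $b\in\mathbf R^m$ in the stocks and the remainder in cash, a change $r$ in log prices multiplies our wealth by

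$$
X(b,r)=1+\sum_{j=1}^m b_j(e^{r_j}-1).
$$

Short sales and borrowing are allowed. We approximate $\log X(b,r)$ by

$$
\ell(b,r)=b'r+\tfrac12\, b'\operatorname{diag}(rr')-\tfrac12(b'r)^2 .
$$

**LEMMA 2.1.** *If $\|b\|\le B$ and $\|r\|$ is sufficiently small, then $X(b,r)\ge\frac12$ and*

$$
\log X(b,r)=\ell(b,r)+O(\|r\|^3).
$$

*The threshold for $\|r\|$ and the implied constant depend only on $B$ and $m$.*

*Proof.* Put $y=X(b,r)-1$. Expanding the exponentials gives $y=b'r+\frac12 b'\operatorname{diag}(rr')+O(\|r\|^3)$. Hence $y=O(\|r\|)$ and $y^2=(b'r)^2+O(\|r\|^3)$. Now use $\log(1+y)=y-\frac12y^2+O(|y|^3)$, valid for $|y|\le\frac12$. □

Let $Z_t\in\mathbf R^m$ be the vector of log prices at time $t$. Let $s_0,s_1,\dots$ be the states of side information, and let $A(s)$ be an $m\times d$ matrix for each state $s$. With $n$ trades per period, step $k$ runs from time $(k-1)/n$ to time $k/n$. Suppressing the dependence on $n$, write

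$$
r_k=Z_{k/n}-Z_{(k-1)/n},\qquad A_k=A(s_{\lceil k/n\rceil-1}).
$$

The wealth of the continuously traded strategy $\theta$ and the *target wealth* are

$$
W_T(\theta)=\lim_{n\to\infty}\prod_{k=1}^{nT}X(A_k\theta,r_k),\qquad W_T^*=\sup_{\theta\in\mathbf R^d}W_T(\theta). \tag{2.1}
$$

The existence of the limit is established in the proof of Theorem 3.1.

At a trading time $t=k/n>0$, the drift and empirical covariance of the current period are

$$
\mu_t=\sum_i r_i,\qquad K_t^{(n)}=\sum_i r_ir_i',
$$

where both sums are over $\lceil t\rceil-1<i/n\le t$. With $I(t)=\{1,\dots,\lceil t\rceil-1,t\}$, set

$$
\begin{aligned}
h_k&=\sum_{\tau\in I(t)}A(s_{\lceil\tau\rceil-1})'\Big[\mu_\tau+\tfrac12\operatorname{diag}K_\tau^{(n)}\Big],\\
\Omega_k&=\sum_{\tau\in I(t)}A(s_{\lceil\tau\rceil-1})'\,K_\tau^{(n)}\,A(s_{\lceil\tau\rceil-1}),
\end{aligned} \tag{2.2}
$$

and let $h_0=0$ and $\Omega_0=0$. Grouping the steps by period gives

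$$
\sum_{i=1}^k\ell(A_i\theta,r_i)=h_k'\theta-\tfrac12\theta'\Omega_k\theta . \tag{2.3}
$$

## 3. UNIVERSALITY OF THE EFFICIENT PORTFOLIO

### 3.1. Definition and Conditions

Fix a prior mean $\boldsymbol\lambda\in\mathbf R^d$ and a positive definite prior covariance $\Lambda$, and put

$$
M_k=\Omega_k+\Lambda^{-1},\qquad \psi_k=M_k^{-1}(h_k+\Lambda^{-1}\boldsymbol\lambda).
$$

The Cross–Barron portfolio holds the stock proportions $A_k\psi_{k-1}$ during step $k$.¹ Its wealth is

$$
\widehat W_T^{(n)}=\prod_{k=1}^{nT}X(A_k\psi_{k-1},r_k).
$$

By (2.3), $\psi_k$ is the maximizer of the quadratic

$$
Q_k(\theta)=\sum_{i=1}^k\ell(A_i\theta,r_i)-\tfrac12(\theta-\boldsymbol\lambda)'\Lambda^{-1}(\theta-\boldsymbol\lambda),
$$

whose Hessian is $-M_k$.

¹ This is their formula (5.2), with $\psi_k$ the mean of their Gaussian measure (5.5). Their display (5.3) misprints this mean by closing a parenthesis before the term $\Lambda^{-1}\boldsymbol\lambda$.

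**3.1.1. Universality Conditions.** Let $\delta_n=(1+\log n)/\sqrt n$. There are a constant $L>0$ and an integer $\beta\ge0$ such that the following hold for all $n,k\ge1$, with $t=k/n$.

1. $\|r_k\|\le L\delta_n$.
2. $\sum_{\tau\in I(t)}\|\mu_\tau\|\le L\lceil t\rceil$.
3. $\sum_{\tau\in I(t)}\|K_\tau^{(n)}\|\le L\lceil t\rceil$.
4. $\|K_\tau^{(n)}-K_\tau\|\le L\delta_n$ for each integer $\tau\ge1$, where the matrix $K_\tau$ does not depend on $n$.
5. $\|A(s)\|\le L$ for every state $s$.
6. $\lambda_{\min}(\Omega_k)\ge(t-\beta)/L$ whenever $t>\beta$.

Each condition follows directly from a hypothesis of Cross and Barron's theorem; the Appendix lists the correspondence. From now on a constant is called *uniform* if it depends only on $m,d,L,\beta,\boldsymbol\lambda$, and $\Lambda$. All constants implied by $O(\cdot)$ are uniform.

### 3.2. Analysis and Main Theorem

We first record the sizes of the quantities involved.

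**LEMMA 3.1.** *Under the universality conditions, for all $n,T\ge1$ and $k\ge0$,*

$$
\|h_k\|=O(1+k/n),\qquad \|M_k^{-1}\|=O(1),\qquad \|\psi_k\|=O(1),
$$

$$
\log\det M_{nT}=d\log T+O(1),\qquad \sum_{i=1}^{nT}\|r_i\|^3=O(T\delta_n).
$$

*Proof.* Let $t=k/n$. For positive semidefinite $K$ we have $\|\operatorname{diag}K\|\le\operatorname{tr}K\le m\|K\|$. Thus (2.2) and conditions 2, 3, and 5 show that $\|h_k\|$ and $\|M_k\|$ are $O(1+t)$. By condition 6,

$$
\lambda_{\min}(M_k)\ge\|\Lambda\|^{-1}+\max\{t-\beta,0\}/L .
$$

So all eigenvalues of $M_k$ lie between two positive uniform multiples of $1+t$, and the first four claims follow. For the last, conditions 1 and 3 give

$$
\sum_{i=1}^{nT}\|r_i\|^3\le L\delta_n\sum_{\tau=1}^T\operatorname{tr}K_\tau^{(n)}=O(T\delta_n).\qquad\square
$$

The next lemma contains the main idea.

**LEMMA 3.2.** *Under the universality conditions there is a uniform $N$ such that, for $n>N$, the portfolio's wealth stays positive and, for all $T\ge1$,*

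$$
\log\widehat W_T^{(n)}=\max_\theta Q_{nT}(\theta)-\frac d2\log T+O(1+T\delta_n).
$$

*Proof.* Consider step $k$ and put $u=A_k'r_k$, so that $M_k=M_{k-1}+uu'$. By Lemma 3.1, $A_k\psi_{k-1}=O(1)$ and $u'M_k^{-1}u=O(\|r_k\|^2)$. By condition 1 we can therefore choose a uniform $N$ such that, for $n>N$, we have $\|r_k\|\le1$ and $u'M_k^{-1}u\le\frac12$, and Lemma 2.1 applies to $X(A_k\psi_{k-1},r_k)$. In particular this factor is positive.

The gradient of $Q_{k-1}$ vanishes at $\psi_{k-1}$. Hence the gradient of $Q_k$ at that point comes only from the newest summand, and equals

$$
g=u+\tfrac12A_k'\operatorname{diag}(r_kr_k')-uu'\psi_{k-1}=u+O(\|r_k\|^2).
$$

Completing the square gives $\max Q_k=Q_k(\psi_{k-1})+\frac12g'M_k^{-1}g$. Therefore

$$
\begin{aligned}
\max Q_k-\max Q_{k-1}&=\ell(A_k\psi_{k-1},r_k)+\tfrac12g'M_k^{-1}g\\
&=\log X(A_k\psi_{k-1},r_k)+\tfrac12u'M_k^{-1}u+O(\|r_k\|^3).
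\end{aligned} \tag{3.1}
$$

Since $uu'$ has rank at most one, $\det M_{k-1}/\det M_k=\det(I-M_k^{-1}uu')=1-u'M_k^{-1}u$. Taking logarithms,

$$
\tfrac12\log\det M_k-\tfrac12\log\det M_{k-1}=\tfrac12u'M_k^{-1}u+O(\|r_k\|^4). \tag{3.2}
$$

Subtract (3.2) from (3.1) and sum over $k\le nT$. Because $\max Q_0=0$, we obtain

$$
\log\widehat W_T^{(n)}=\max Q_{nT}-\frac12\log\frac{\det M_{nT}}{\det M_0}+O\Big(\sum_{k=1}^{nT}\|r_k\|^3\Big).
$$

As $M_0=\Lambda^{-1}$, the last two estimates of Lemma 3.1 finish the proof. □

It remains to compare $\max Q_{nT}$ with the target. Part (b) below is Theorem 5.1 of Cross and Barron (2003). Its finiteness hypothesis is presupposed in their statement, where $W_T^*$ is the wealth of a best strategy, and it also follows from their minimal path conditions (see the Appendix).

**THEOREM 3.1.** *Suppose the universality conditions hold. There are uniform constants $N$ and $c>0$ such that the following hold for all $n>N$.*

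*(a) For every $T>\beta$,*

$$
\left|\log\frac{W_T^*}{\widehat W_T^{(n)}}-\frac d2\log T\right|\le c\left(1+\frac{T(1+\log n)}{\sqrt n}\right).
$$

*(b) If the target wealths $W_1^*,\dots,W_\beta^*$ are finite, then for every $\varepsilon>0$ and every $T\ge1$,*

$$
\frac{W_T^*}{\widehat W_T^{(n)}}\le C\,T^{d/2}\exp\{\alpha T/n^{1/2-\varepsilon}\},
$$

*where $\alpha=c(1+1/\varepsilon)$ and $C=e^c\max\{1,W_1^*,\dots,W_\beta^*\}$. For $T>\beta$ one may take $C=e^c$.*

*Proof.* Fix $T$. Define $\bar h$ and $\bar\Omega$ by (2.2) at $t=T$, with $K_\tau$ in place of $K_\tau^{(n)}$. Conditions 4 and 5 give

$$
\|h_{nT}-\bar h\|+\|\Omega_{nT}-\bar\Omega\|=O(T\delta_n). \tag{3.3}
$$

For fixed $\theta$ and large $n$, apply Lemma 2.1 to each factor in (2.1). By Lemma 3.1 the sum of the remainders tends to zero as $n\to\infty$. Hence, by (2.3) and (3.3), the limit in (2.1) exists and

$$
\log W_T(\theta)=\bar h'\theta-\tfrac12\theta'\bar\Omega\theta . \tag{3.4}
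$$

Suppose $T>\beta$. Letting $n\to\infty$ in Lemma 3.1 and in condition 6 gives

$$
\|\bar h\|=O(T),\qquad \lambda_{\min}(\bar\Omega)\ge\frac{T-\beta}{L}\ge\frac{T}{L(\beta+1)}.
$$

Thus a ball of uniform radius about the origin contains both the maximizer $\bar\Omega^{-1}\bar h$ of $\log W_T$ and the maximizer $\psi_{nT}$ of $Q_{nT}$. On this ball the prior term of $Q_{nT}$ is $O(1)$, so by (2.3), (3.3), and (3.4) the two functions differ by $O(1+T\delta_n)$. The same is then true of their maxima:

$$
\log W_T^*=\max Q_{nT}+O(1+T\delta_n).
$$

Together with Lemma 3.2 this proves (a).

For $T\le\beta$, use $\max Q_{nT}\ge Q_{nT}(0)=-\frac12\boldsymbol\lambda'\Lambda^{-1}\boldsymbol\lambda$ in Lemma 3.2. After enlarging $c$ if necessary, this gives

$$
W_T^*/\widehat W_T^{(n)}\le W_T^*\,e^{c}\,T^{d/2}e^{cT\delta_n}.
$$

Part (b) follows from this bound, part (a), and the inequality $1+\log n\le(1+1/\varepsilon)n^\varepsilon$. □

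### 3.3. Final Note on Rates and Constants

Let the trading frequency $n=n(T)$ be chosen according to the horizon. If $n(T)\to\infty$, part (a) gives $T^{-1}\log(W_T^*/\widehat W_T^{(n)})\to0$, uniformly over paths satisfying the conditions with the same $L$ and $\beta$. This is universality. If $n(T)\ge T^2\log^2T$, then $T\delta_{n(T)}$ is bounded, and for large $T$ the wealth ratio lies between two positive multiples of $T^{d/2}$. So the exponent $d/2$ is exact for this portfolio.

The dependence of $C$ on the first $\beta$ target wealths in (b) cannot be avoided. For $T\le\beta$, Lemma 3.1 gives $\max Q_{nT}\le h_{nT}'\psi_{nT}=O(1)$, so $\widehat W_T^{(n)}=O(1)$ by Lemma 3.2. If (1.1) holds at such a $T$ with any constants $C$ and $\alpha$, letting $n\to\infty$ yields $W_T^*=O(C)$. Consequently, if (1.1) holds for all $T$ with a single $C$ on some family of paths sharing $L$ and $\beta$, then the constant in (b) is also bounded on that family.

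## 4. CONCLUSION

Under the universality conditions, and for large $n$, the Cross–Barron bound follows from one cancellation. In each step the maximum of $Q_k$ gains the portfolio's log return plus $\frac12u'M_k^{-1}u$, while $\frac12\log\det M_k$ gains that same extra amount, both up to cubic errors. Summing determines the wealth of the discretely traded portfolio directly. No mixture of strategies, truncation, or continuously traded universal portfolio is needed.

## APPENDIX: COMPARISON OF THE CONDITIONS

We check that the hypotheses in Section 5.1.1 of Cross and Barron (2003) imply ours, with the same $\beta$ and with $L$ determined by $m$ and their constants.

- Their condition 1 bounds each coordinate of $r_k$ in absolute value by $\log(1+L_p\delta_n)\le L_p\delta_n$. This gives our condition 1.
- Their conditions 2 and 3 are our conditions 2 and 3. Their condition 3 is printed with $K_{k/n}^{(n)}$ in place of $K_\tau^{(n)}$ inside the sum. Read literally, it bounds every $\|K_t^{(n)}\|$ by one constant, which also implies ours.
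- Their condition 4 gives ours, since $1/\sqrt n\le\delta_n$.
- The eigenvalue bound in their condition 5 is our condition 5.
- The lower bound in their condition 7 is our condition 6.

We do not use the full rank of $A(s)$, the positive definiteness of the empirical matrices $K_t^{(n)}$, their condition 6, or the upper bound in their condition 7.

Finally, their minimal path conditions require each limit $K_\tau$ to be positive definite. In that case (3.4) is a sum over $\tau\le T$ of strictly concave quadratics evaluated at $A(s_{\tau-1})\theta$. Each of these is bounded above, so $W_T^*$ is finite for every $T$, as Theorem 3.1(b) requires.
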